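\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tl}{\mathcal{T}_{\ell}}
\newcommand{\Tr}{\mathcal{T}_{r}}

\begin{document}

\title{On the scalability of Schwarz methods for chains of rectangles\\ with mixed boundary conditions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ciaramella and Mechelli bounded the contraction factors of the one-level parallel and optimized (Robin) Schwarz methods for the Poisson equation on a chain of equal overlapping rectangles. They impose Dirichlet conditions at the two ends and Dirichlet, Neumann or Robin conditions at the top and the bottom. We give a short, self-contained proof of their theorem, with a missing square root restored in its statement. One sum-of-squares identity covers both methods, all positive Robin parameters and all subdomains, and no entry of the iteration matrix is needed. We also show that the square root cannot be omitted.
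\end{abstract}

\section{Introduction}

This note studies the weak scalability\footnote{A method is weakly scalable if its contraction factor stays below a constant smaller than $1$ when the number $N$ of fixed-size subdomains grows.} of the parallel Schwarz method (PSM) and the optimized Schwarz method (OSM), without coarse correction, for the problem
\begin{equation}\label{eq:P}
\begin{split}
&-\Delta u=f \ \text{ in } \Omega=(a_1,b_N)\times(0,1),\qquad u(a_1,\cdot)=u(b_N,\cdot)=0,\\
&\mathcal{B}_b u=0 \ \text{ at } y=0,\qquad \mathcal{B}_t u=0 \ \text{ at } y=1,
\end{split}
\end{equation}
with $f\in L^2(\Omega)$. Each of the \emph{external} operators $\mathcal{B}_b$ and $\mathcal{B}_t$ is one of
\[
\text{Dirichlet (D): } u,\qquad \text{Neumann (N): } \partial_{\mathbf n}u,\qquad \text{Robin (R): } qu+\partial_{\mathbf n}u,
\]
where $q>0$ and $\mathbf n$ is the outer normal. Up to the reflection $y\mapsto 1-y$, there are six pairs: (DD), (DR), (DN), (RR), (NR) and (NN). The domain is covered by $N\ge2$ rectangles
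\[
\Omega_j=(a_j,b_j)\times(0,1),\qquad a_j=(j-1)L,\qquad b_j=jL+2\delta,
\]
with $L,\delta>0$. The usual restriction $\delta<L/2$ is needed only in Section~\ref{sec:sharp}.

That a one-level method can scale on a growing chain of subdomains was observed in computational chemistry \cite{CMS}. For the PSM with external Dirichlet conditions, it was explained by Fourier analysis \cite{CG1}, by the maximum principle \cite{CG2} and by projection arguments \cite{CG3}. The OSM was treated in \cite{CCGV}. Ciaramella and Mechelli \cite[Theorem~3]{CM} then bounded the contraction factors of both methods for all six pairs, and ordered the six bounds. Their proof starts from the entries and row sums of the iteration matrices, computed separately for the two methods in \cite{CG1,CCGV}. For the OSM, this leaves two quotients of exponential sums, which must each be maximized over the Robin parameter and then compared.

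Our goal is to prove the same theorem without these computations. We expand the error about the midpoint of each interior subdomain, and about the Dirichlet end of the first and the last one. The squared norms of the data that a subdomain receives and sends are then two values of one function. Apart from a factor $\cosh^2$, this function is a polynomial in $\tanh$ with nonnegative coefficients, and the bound can be read off.

The ingredients have precedents. The Fourier reduction to interface data comes from \cite{CG1,CCGV,CM}. Summing squared Robin traces over subdomains goes back to the energy method of Lions \cite{Lions}, and $L^2$ norms of maps between such traces are used for overlapping Helmholtz decompositions in \cite{GGGLS}. Closest to our argument is a remark in \cite[Section~2]{BDKP}. It bounds the Euclidean norm of a block Toeplitz iteration matrix with entries $a,b$ by $\max|a\pm b|$; see also \cite[Theorem~3.5]{DGK}. The numbers $|a\pm b|$ are the amplification factors of the even and the odd local solutions. In those works they are expressed through the matrix entries, and the Toeplitz structure relies on Robin conditions at the ends of the chain. We estimate the even and odd parts directly, which also covers the Dirichlet ends in \eqref{eq:P}.

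Both methods compute, for $n\ge1$ and $j=1,\dots,N$,
\begin{equation}\label{eq:S}
\begin{split}
&-\Delta u_j^n=f \ \text{ in }\Omega_j,\qquad \mathcal{B}_b u_j^n=0 \ \text{ at } y=0,\qquad \mathcal{B}_t u_j^n=0 \ \text{ at } y=1,\\
&\Tl u_j^n=\Tl u_{j-1}^{n-1} \ \text{ at } x=a_j,\qquad \Tr u_j^n=\Tr u_{j+1}^{n-1} \ \text{ at } x=b_j,
\end{split}
\end{equation}
except that the conditions at $a_1$ and $b_N$ are $u_1^n=0$ and $u_N^n=0$. The \emph{transmission} operators are
\[
\Tl=1-\eta\,\partial_x,\qquad \Tr=1+\eta\,\partial_x,\qquad \eta\ge0 .
\]
The PSM is the case $\eta=0$, and the OSM with operators $p\mp\partial_x$, $p>0$, is the case $\eta=1/p$. All problems are understood in the weak sense. The bounds are values of the function
\begin{equation}\label{eq:rho}
\rho(\omega,\delta):=\frac{e^{2\omega\delta}+e^{\omega L}}{e^{2\omega\delta+\omega L}+1}
=\frac{\cosh(\omega(L/2-\delta))}{\cosh(\omega(L/2+\delta))}.
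\end{equation}

One correction to the statement is necessary. In the arXiv version of \cite{CM}, the function \eqref{eq:rho} is evaluated at the lowest eigenvalue $\lambda$ of $-\partial_{yy}$, whereas the correct argument is the frequency $\sqrt\lambda$. For $\lambda\le1$, the bound proved here implies the printed one. For $\lambda>1$ and $\delta<L/2$, the printed bound fails for the PSM on long chains.

Section~\ref{sec:eig} locates the lowest frequencies, and Section~\ref{sec:conv} proves the theorem. Section~\ref{sec:sharp}, which is not needed for the proof, justifies the correction.

\section{Lowest frequencies for mixed external conditions}\label{sec:eig}

Separation of variables leads to the problem
\begin{equation}\label{eq:eig}
-\varphi''=\lambda\varphi \ \text{ in }(0,1),\qquad \mathcal{B}_b\varphi(0)=\mathcal{B}_t\varphi(1)=0 .
\end{equation}
This is a regular Sturm--Liouville problem. Hence it has real eigenvalues $\lambda_1<\lambda_2<\cdots$, and its eigenfunctions $\varphi_k$ form an orthonormal basis of $L^2(0,1)$; see \cite[Chapter~5]{Teschl}. Integration by parts gives $\lambda_k\ge\int_0^1|\varphi_k'|^2\ge0$, so we may set $\omega_k:=\sqrt{\lambda_k}$. Only $\omega_1$ has to be located. In the notation of \cite{CM}, let $\mu_1(q)$, $\nu_1(q)$ and $\tau_1(q)$ be, respectively, the first positive zeros of
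\begin{equation}\label{eq:char}
q\sin\omega+\omega\cos\omega,\qquad \omega\sin\omega-q\cos\omega,\qquad 2q\omega\cos\omega+(q^2-\omega^2)\sin\omega .
\end{equation}

\begin{theorem}[Lowest frequencies]\label{thm:eig}
For every $q>0$, the lowest frequency is given by
\[
\begin{array}{c|cccccc}
 & {\rm (DD)} & {\rm (DR)} & {\rm (DN)} & {\rm (RR)} & {\rm (NR)} & {\rm (NN)}\\ \hline
\omega_1 & \pi & \mu_1(q) & \pi/2 & \tau_1(q) & \nu_1(q) & 0
\end{array}
\]
Moreover, $0<\nu_1(q)<\pi/2<\mu_1(q)<\pi$ and $0<\tau_1(q)<\pi$.
\end{theorem}

\begin{proof}
An eigenfunction with $\lambda=0$ is constant, so $\omega_1=0$ exactly for (NN). For the other pairs we use the classical phase form of the solutions. For $\omega>0$, assign the phases $0$, $\arctan(q/\omega)$ and $\pi/2$ to N, R and D, and let $\theta_b,\theta_t$ be the phases at the bottom and the top. The solutions of $-\varphi''=\omega^2\varphi$ that satisfy the bottom condition are the multiples of $\cos(\omega y-\theta_b)$. Those that satisfy the top condition are the multiples of $\cos(\omega(1-y)-\theta_t)$. Thus $\omega$ is a frequency if and only if
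\[
\sin F(\omega)=0,\qquad F(\omega):=\omega-\theta_b-\theta_t .
\]
For (DR), (NR) and (RR), expanding $\sin F$ gives the functions \eqref{eq:char}, up to nonvanishing factors. The function $F$ increases continuously and strictly from $F(0^+)\in[-\pi,0)$ to $+\infty$. Therefore $F(\omega_1)=0$, that is, $\omega_1=\theta_b+\theta_t$. All claims follow, because a Robin phase lies in $(0,\pi/2)$.
\end{proof}

\section{Contraction and scalability}\label{sec:conv}

Let $e_j^n:=u_j^n-u|_{\Omega_j}$, and collect the errors in the data transmitted after step $n$ in
\[
g^n:=\bigl(\Tl e_j^n(a_{j+1},\cdot),\ \Tr e_{j+1}^n(b_j,\cdot)\bigr)_{j=1}^{N-1}.
\]
We write $\|g^n\|$ for the norm in $L^2(0,1)^{2N-2}$ and set $\|e^n\|^2:=\sum_j\|e_j^n\|_{L^2(\Omega_j)}^2$. The initial guess is assumed to satisfy $\|g^0\|<\infty$. The contraction factor in the $L^2$ norm is the supremum of $\limsup_n\|e^n\|^{1/n}$ over the initial guesses.

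Fix $k$ and $n\ge1$, and put $\omega=\omega_k$. Testing the error equations with functions $\chi(x)\varphi_k(y)$ shows that the Fourier coefficients $v_j(x):=\int_0^1e_j^n(x,y)\varphi_k(y)\,dy$ satisfy
\begin{equation}\label{eq:ode}
v_j''=\omega^2v_j \ \text{ in }(a_j,b_j),\qquad v_1(a_1)=v_N(b_N)=0 .
\end{equation}
The transmission conditions also hold coefficientwise. Hence the $k$-th coefficient of $g^{n-1}$ is mapped to that of $g^n$ by the iteration matrix
\begin{equation}\label{eq:T}
T(\omega):\ \bigl(\Tl v_{j+1}(a_{j+1}),\ \Tr v_j(b_j)\bigr)_{j=1}^{N-1}\ \longmapsto\ \bigl(\Tl v_j(a_{j+1}),\ \Tr v_{j+1}(b_j)\bigr)_{j=1}^{N-1}.
\end{equation}
The following lemma is all that we need to estimate it.

\begin{lemma}[Traces at mirror points]\label{lem}
Let $\omega,\eta\ge0$ and $c\in\mathbb R$, and let $v:\mathbb R\to\mathbb C$ solve $v''=\omega^2v$. Set
\[
E(s):=|\Tl v(c-s)|^2+|\Tr v(c+s)|^2 .
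\]
Then, for $|s|\le h$,
\[
E(s)\le\frac{\cosh^2(\omega s)}{\cosh^2(\omega h)}\,E(h)\qquad\text{and}\qquad |v(c+s)|^2\le E(h).
\]
If $v(c)=0$, the two terms in the definition of $E$ are equal.
\end{lemma}

\begin{proof}
Put $A=v(c)$, $B=v'(c)$ and $t=t(s)=\tanh(\omega s)/\omega$, with $t(s)=s$ if $\omega=0$. Then $v(c\pm s)=\cosh(\omega s)(A\pm Bt)$ and $v'(c\pm s)=\cosh(\omega s)(B\pm\omega^2At)$, so that
\[
(v\pm\eta v')(c\pm s)=\cosh(\omega s)\bigl[A(1+\eta\omega^2t)\pm B(\eta+t)\bigr].
\]
This proves the last claim. By the parallelogram law, it also gives
\begin{equation}\label{eq:key}
E(s)=2\cosh^2(\omega s)\bigl[\,|A|^2(1+\eta\omega^2t)^2+|B|^2(\eta+t)^2\,\bigr].
\end{equation}
The bracket is a polynomial in $t$ with nonnegative coefficients, and $|t(s)|\le t(h)$. This proves the first inequality. The second follows from $|v(c+s)|^2\le2\cosh^2(\omega h)\bigl(|A|^2+|B|^2t(h)^2\bigr)\le E(h)$.
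\end{proof}

\begin{theorem}[Contraction of each Fourier mode]\label{thm:mode}
For all $N\ge2$, $L,\delta>0$ and $\omega,\eta\ge0$, the Euclidean operator norm of $T(\omega)$, and hence its spectral radius, is at most $\rho(\omega,\delta)$. The map $\omega\mapsto\rho(\omega,\delta)$ is strictly decreasing on $[0,\infty)$, and $\rho(0,\delta)=1$.
\end{theorem}

\begin{proof}
The addition formula for $\cosh$ gives
\[
\frac{\cosh(\omega(\delta-m))}{\cosh(\omega(\delta+m))}=\frac{1-\tanh(\omega m)\tanh(\omega\delta)}{1+\tanh(\omega m)\tanh(\omega\delta)},\qquad m>0 .
\]
This quotient is strictly decreasing in $\omega$ and nonincreasing in $m$, and it equals $\rho(\omega,\delta)$ for $m=L/2$. The claims about $\rho$ follow, and Lemma~\ref{lem} yields
\begin{equation}\label{eq:local}
E(\delta-m)\le\rho(\omega,\delta)^2\,E(\delta+m)\qquad\text{for all } m\ge L/2 .
\end{equation}
Now let $v_1,\dots,v_N$ satisfy \eqref{eq:ode}, and extend them to solutions on $\mathbb R$. The squared norms of the incoming and the outgoing data of subdomain $j$ are
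\[
I_j=|\Tl v_j(a_j)|^2+|\Tr v_j(b_j)|^2,\qquad O_j=|\Tl v_j(a_{j+1})|^2+|\Tr v_j(b_{j-1})|^2,
\]
where the terms containing $a_1$, $b_0$, $a_{N+1}$ or $b_N$ are omitted. We apply \eqref{eq:local} to $v=v_j$.
\begin{itemize}
\item For $1<j<N$, take $c=(a_j+b_j)/2$ and $m=L/2$. Then $E(\delta+m)=I_j$ and $E(\delta-m)=O_j$.
\item For $j=1$ or $j=N$, take $c=a_1$ or $c=b_N$, respectively, and $m=L+\delta$. Since $v_j(c)=0$, we have $E(\delta+m)=2I_j$ and $E(\delta-m)=2O_j$.
\end{itemize}
Thus $O_j\le\rho(\omega,\delta)^2I_j$ for every $j$. This proves the bound, because $\sum_jI_j$ and $\sum_jO_j$ are the squared Euclidean norms of the two sides of \eqref{eq:T}.
\end{proof}

Summing over the modes gives the main result, which is \cite[Theorem~3]{CM} with the square root restored. We obtain it with a contraction at every step and with constants independent of $N$.

\begin{theorem}[Contraction factors of PSM and OSM]\label{thm:main}
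Let $N\ge2$ and $L,\delta,q>0$. For each pair of external conditions, the PSM and the OSM with any $p>0$ satisfy, for all $n\ge1$,
\begin{equation}\label{eq:main}
\|g^n\|\le\rho(\omega_1,\delta)\,\|g^{n-1}\|,\qquad
\|e^n\|\le\sqrt{2(L+2\delta)}\;\rho(\omega_1,\delta)^{n-1}\,\|g^0\| .
\end{equation}
In particular, their contraction factors in the $L^2$ norm are at most
\begin{align*}
\rho_{\rm DD}&:=\rho(\pi,\delta), & \rho_{\rm DR}&:=\rho(\mu_1(q),\delta), & \rho_{\rm DN}&:=\rho(\pi/2,\delta),\\
\rho_{\rm RR}&:=\rho(\tau_1(q),\delta), & \rho_{\rm NR}&:=\rho(\nu_1(q),\delta), & \rho_{\rm NN}&:=\rho(0,\delta)=1
\end{align*}
in the respective cases, and
\begin{equation}\label{eq:order}
\rho_{\rm DD}<\rho_{\rm DR}<\rho_{\rm DN}<\rho_{\rm NR}<\rho_{\rm NN}=1,\qquad
\rho_{\rm DD}<\rho_{\rm RR}<\rho_{\rm NN}=1 .
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:mode} gives $\|T(\omega_k)\|_2\le\rho(\omega_k,\delta)\le\rho(\omega_1,\delta)$ for all $k$. The first estimate in \eqref{eq:main} follows by Parseval's identity. Next, with $c$ and $m$ as in the previous proof, the second inequality of Lemma~\ref{lem} gives $|v_j|^2\le E(\delta+m)\le2I_j$ on $(a_j,b_j)$. Integrating in $x$ and summing over $j$ and $k$, we get $\|e^n\|^2\le2(L+2\delta)\|g^{n-1}\|^2$, and hence the second estimate. The six values and \eqref{eq:order} follow from Theorem~\ref{thm:eig} and the strict monotonicity of $\rho$.
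\end{proof}

Hence, for fixed $L$, $\delta$ and $q$, both methods are weakly scalable for every pair other than (NN). For (NN), the lowest mode follows the one-dimensional Schwarz iteration for $-\partial_{xx}$, whose lack of scalability is discussed in \cite{CCGV,CHS}.

\section{Sharpness of the bounds}\label{sec:sharp}

We finally check that $\omega_1$ cannot be replaced by $\lambda_1=\omega_1^2$ in Theorem~\ref{thm:main}. Two subdomains already show this. For the PSM with (DD), $N=2$, $L=1$ and $\delta=0.1$, the matrix $T(\pi)$ has spectral radius $\sinh(\pi)/\sinh(1.2\pi)\approx0.533$. This is below $\rho(\pi,\delta)\approx0.564$, but above $\rho(\pi^2,\delta)\approx0.139$.

More generally, for the PSM with $\delta<L/2$, no smaller bound than ours holds for all $N$. This agrees with the limiting spectra studied in \cite{BDKP,GZ}, and we include a direct proof.

\begin{theorem}[Sharpness for the PSM]\label{thm:sharp}
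Let $N\ge2$ and $0<\delta<L/2$. For each pair of external conditions, the spectral radius of $T(\omega_1)$ for the PSM and the contraction factor of the PSM are at least $\rho(\omega_1,\delta)\cos\frac{\pi}{N+1}$.
\end{theorem}

\begin{proof}
Let $\omega=\omega_1$. Every solution of $v''=\omega^2v$ satisfies
\[
v(a_{j+1})=\alpha v(a_j)+\beta v(b_j),\qquad
\alpha=\frac{\sinh(2\omega\delta)}{\sinh(\omega(L+2\delta))},\quad
\beta=\frac{\sinh(\omega L)}{\sinh(\omega(L+2\delta))},
\]
where the quotients are read as limits if $\omega=0$. We have $0<\alpha<\beta$, and the choice $v(x)=\cosh(\omega(x-\frac{a_j+b_j}{2}))$ shows that $\alpha+\beta=\rho(\omega,\delta)$.

For $\psi\in[0,\pi]$, write $\alpha+\beta e^{i\psi}=\sigma e^{i\vartheta}$ with $\sigma>0$ and $\psi/2\le\vartheta\le\psi$. By continuity, there is a $\psi\in(0,\pi)$ with $(N-1)\vartheta+\psi=\pi$, and then $\psi/2\le\pi/(N+1)$. Consider the solutions of \eqref{eq:ode} with
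\[
v_j(a_j)=\sin((j-1)\vartheta),\qquad v_j(b_j)=\sin((N-j)\vartheta)=\sin((j-1)\vartheta+\psi).
\]
They are not all zero, and for $j=1,\dots,N-1$,
\[
v_j(a_{j+1})=\operatorname{Im}\bigl(e^{i(j-1)\vartheta}(\alpha+\beta e^{i\psi})\bigr)=\sigma\sin(j\vartheta)=\sigma v_{j+1}(a_{j+1}).
\]
The data are symmetric under reflection of the chain, so $v_{j+1}(b_j)=\sigma v_j(b_j)$ as well. Thus $\sigma$ is an eigenvalue of $T(\omega)$, and $e_j^n(x,y)=\sigma^nv_j(x)\varphi_1(y)$ is a sequence of PSM errors. Finally,
\[
\sigma\ge\operatorname{Re}\bigl(e^{-i\psi/2}(\alpha+\beta e^{i\psi})\bigr)=(\alpha+\beta)\cos\frac\psi2\ge\rho(\omega,\delta)\cos\frac{\pi}{N+1}.\qedhere
\]
\end{proof}

This settles the relation with the statement printed in \cite{CM}, where $\delta<L/2$. If $\lambda_1\le1$, then $\rho(\omega_1,\delta)\le\rho(\lambda_1,\delta)$, so Theorem~\ref{thm:main} implies the printed bound. If $\lambda_1>1$, then $\rho(\lambda_1,\delta)<\rho(\omega_1,\delta)$, so by Theorem~\ref{thm:sharp} the printed bound fails for the PSM for all large $N$. The orderings \eqref{eq:order} hold with either argument, since squaring preserves the order of the frequencies.

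\end{document}
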